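# Adversarial regression with input-dependent attack directions: Minimax rate and the Kakeya conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** When future inputs can be moved adversarially by a distance $r$, the minimax $L_q$-risk of estimating a $\beta$-Hölder regression function on $[0,1]^d$ is of order $r^{q(1\wedge\beta)}+n^{-q\beta/(2\beta+d)}$. Peng and Yang (2025) proved this assuming that the adversary can use one common direction at every input. We ask whether the rate survives when each input has its own direction.

In the plane it does, for every direction field. For $d\ge3$ it survives for Lipschitz fields, but a Baire-generic field that is Hölder of every order below one is harmless: the attack does not change the minimax risk at all. For perturbation sets of length $r$ and positive width $\delta$, the rate holds in every dimension, up to a factor $(\delta/r)^{o(1)}$, if and only if the Kakeya conjecture holds in every dimension. For $d=3$ this gives an unconditional bound, and the factor cannot be removed. For curved perturbation sets we determine the smallest possible minimax rate, which is polynomially faster.

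## 1 Introduction

The perturbations that a deployed model must withstand often depend on the input. A small rotation changes different images in different directions of pixel space. Learned and perceptual threat models likewise give each input its own neighborhood (Laidlaw et al., 2021; Wong and Kolter, 2021). Such neighborhoods can be long and thin, with no direction in common.

Minimax theory for regression under future $X$-attacks has developed quickly. Peng and Yang (2024) treated the sup-norm risk for translates of a fixed perturbation set. For $1\le q<\infty$, Peng and Yang (2025) obtained the rate
$$
r^{q(1\wedge\beta)}+n^{-q\beta/(2\beta+d)}. \tag{1.1}
$$
Later work covers interpolating estimators (Peng and Yang, 2026), Sobolev classes (Hou, 2026), adversarial training (Peng, 2026) and classification (Zhang et al., 2026).

The upper bound in (1.1) holds for every attack of magnitude $r$. The lower bound requires a *shift-in-at-least-one-direction attack* (SODA): each perturbation set contains a segment of length of order $r$, and all these segments are parallel. Since the Hölder class is isotropic, parallelism looks like a technical convenience. To our knowledge, no one has examined whether it is needed. Does a long segment at every input force the rate (1.1)?

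### 1.1 Contributions

For bare segments the answer depends on the dimension. When $d=2$, (1.1) holds for arbitrary directions. In every dimension it holds for Lipschitz direction fields. When $d\ge3$, however, a SODA can be made harmless by a change of direction that is arbitrarily small in each Hölder norm of order below one. The same happens when the adversary moves without limit in a $k$-dimensional subspace, provided $2k<d$.

Harmless attacks exploit null sets, so we next give the segments a width $\delta>0$. This covers balls of input-dependent norms with condition number of order $r/\delta$. We prove a dichotomy. If the Kakeya conjecture is true, the length $r$ determines the rate up to a subpolynomial factor. If it fails in even one dimension, then in all high dimensions some attacks do little more damage than a ball of radius $\delta$. Known cases of the conjecture give unconditional results in low dimensions. We do not decide which alternative holds in general.

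Finally, we show that straightness matters. For thickened paths we find the exact order of the smallest minimax risk, and it involves a positive power of $\delta/r$.

### 1.2 Other related work

Two further lines of work are relevant.

The first bounds adversarial risk through pairs of inputs that can be perturbed to the same point (Bhagoji et al., 2019; Pydi and Jog, 2020). Our reductions from estimation to geometry, Lemmas 1 and 5, are simple versions of this idea. The work lies in the geometry.

The second concerns families of segments. Klee and Martin (1971) proved that a compact union of disjoint planar segments has a null set of endpoints. Lemma 2 is a quantitative relative. Larman (1971) showed that this fails in $\mathbb R^3$, and Ambrosio et al. (2004) presented a Borel family of disjoint segments through almost every point of a cube. Theorem 2 adds Hölder regularity, genericity and higher-dimensional planes to that example.

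The proof of Theorem 2 uses the Nikodym sets of Falconer (1986), Baire category in the spirit of Körner (2003) and Chang et al. (2018), and a rescaling familiar from Zygmund's problem on vector fields (see Lacey and Li, 2010). The projective map in Lemma 3 comes from Tao (1999). Amplifying a Kakeya counterexample by products is also a known device (see Keleti, 2016).

### 1.3 Organization

Section 2 defines the model and the attack classes. Section 3 states the results, Section 4 proves the lower bounds, and Section 5 discusses what remains open. The upper bounds are proved in the Appendix.

## 2 Problem setup

### 2.1 Notation

Throughout, $d\ge2$, $1\le q<\infty$, $0<r\le1/16$ and $0\le\delta\le r$. Put
$$
b=1\wedge\beta,\qquad p=qb,\qquad \psi_n=n^{-q\beta/(2\beta+d)},
$$
so that (1.1) reads $r^p+\psi_n$. Let $\Omega=[0,1]^d$ and $\Omega_0=[1/4,3/4]^d$.

We write $B(x,r)$ for a closed Euclidean ball, $[x,y]$ for a segment, and $\lambda$ for Lebesgue measure in the relevant dimension. The open $\delta$-neighborhood of a set $S$ is $S^\delta$, with $S^0=S$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, $q$, the model parameters and fixed exponents such as $\kappa$ and $\varepsilon$. They never depend on $n$, $r$, $\delta$ or the attack.

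### 2.2 Model and data

We use the class $\mathcal P(\beta)$ of Peng and Yang (2025). The data are $n$ independent copies of $(X,Y)$, where $Y=f(X)+\xi$. The density of $X$ on $\Omega$ lies between $\mu_{\min}\in(0,1)$ and $\mu_{\max}\in(1,\infty)$. Given $X$, the error is centered and $\sigma$-sub-Gaussian, with $\sigma>0$. The function $f$ lies in a ball $\mathcal F$ of the $\beta$-Hölder space. In particular, $|f(x)-f(y)|\lesssim\|x-y\|^b$ for $f\in\mathcal F$.

### 2.3 Adversarial $L_q$-risks

An attack assigns to each $x\in\Omega$ a set $A(x)$ with $x\in A(x)\subseteq\Omega$. The risk and the minimax risk are
$$
R_{A,q}(\hat f,f)=\mathbb E\sup_{x'\in A(X)}|\hat f(x')-f(X)|^q,\qquad
V_n(A)=\inf_{\hat f}\sup_{\mathcal P(\beta)}R_{A,q}(\hat f,f).
$$
As in Peng and Yang (2025), the infimum is taken for a given $A$. Estimators and graphs of attacks are Borel, so the inner supremum is universally measurable.

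Let $V_n^0$ be the minimax risk without attack. By Theorems 1 and 2 of that paper, $V_n^0\asymp\psi_n$, and
$$
V_n^0\le V_n(A)\lesssim r^p+\psi_n\quad\text{whenever }A(x)\subseteq B(x,2r)\text{ for all }x. \tag{2.1}
$$

### 2.4 Basic definitions

**Definition 1 (Needle attacks).** An attack belongs to $\mathcal N(r,\delta)$ if there is a Borel field of unit vectors $v$ such that
$$
\Omega\cap[x,x+rv(x)]^\delta\subseteq A(x)\subseteq B(x,2r),\qquad x\in\Omega .
$$
It belongs to the larger class $\mathcal C(r,\delta)$ if this holds with the segment replaced by some path from $x$ to a point at distance $r$ from $x$.

Up to constants, SODA corresponds to $\delta=0$ and constant $v$. The class $\mathcal N(r,\delta)$ also contains every Borel field of ellipsoids centered at $x$, intersected with $\Omega$, whose longest semi-axis is $2r$ and whose shortest is at least $2\delta$.

**Definition 2 (Decodable sets).** A set $E\subseteq\Omega$ is *$s$-decodable* if $\|x-y\|\le s$ whenever $x,y\in E$ and $A(x)\cap A(y)\ne\emptyset$.

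**Definition 3 (Kakeya exponent).** A Besicovitch set is a set containing a unit segment in every direction. Let $\kappa_d$ be the infimum of the $\kappa\ge0$ for which $\lambda(K^\tau)\gtrsim\tau^\kappa$, uniformly over Besicovitch sets $K\subseteq\mathbb R^d$ and $0<\tau\le1$.

Clearly $\kappa_d\le d-1$. By the Kakeya conjecture in dimension $d$ we mean the statement $\kappa_d=0$. This is its usual lower Minkowski form (Lemma 6), and it follows from the Hausdorff form. Wang and Zahl (2025, Theorem 1.1) proved that compact Besicovitch sets in $\mathbb R^3$ have Hausdorff dimension three, so $\kappa_3=0$.

## 3 Minimax rate of convergence

We begin with the cases in which no common direction is needed.

**Theorem 1 (Planar and Lipschitz fields).** *Let $A\in\mathcal N(r,0)$ have direction field $v$.*

*(i) If $d=2$, then $V_n(A)\asymp r^p+\psi_n$.*

*(ii) For any $d$, if $v$ is $L$-Lipschitz on a Borel set $G\subseteq\Omega_0$, then*
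$$
V_n(A)\gtrsim\lambda(G)\,(r\wedge L^{-1})^p+\psi_n .
$$

Part (ii) gives (1.1) when $L\lesssim1/r$ on a set of measure bounded below. It therefore covers every fixed piecewise smooth field.

### 3.1 Harmless attacks

Let $\mathcal H_k$ be the space of maps $U:\Omega\to\mathbb R^{d\times k}$ that are $\alpha$-Hölder for every $\alpha<1$. The $C^\alpha$ norms make it a Fréchet space.

**Theorem 2 (Generic attacks are harmless).** *Let $1\le k<d/2$. For every $U$ in a dense $G_\delta$ subset of $\mathcal H_k$, there is a set $M\subseteq\Omega$ of full measure such that the affine subspaces*
$$
x+\operatorname{Im}U(x),\qquad x\in M,
$$
*are pairwise disjoint. Every attack with $A(x)\subseteq x+\operatorname{Im}U(x)$ for all $x$ then satisfies $V_n(A)=V_n^0$ for all $n$.*

Taking $k=1$ and $U$ close to a constant unit vector gives harmless members of $\mathcal N(r,0)$ for every $d\ge3$. Thus Theorem 1(i) is special to the plane, and Lipschitz continuity in Theorem 1(ii) cannot be weakened to Hölder continuity of any order below one.

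**Remark 1.** The restriction on $k$ is sharp for generic disjointness. If $2k\ge d$, then on an open dense set of fields there are points $x_0\neq y_0$ with $\operatorname{Im}U(x_0)+\operatorname{Im}U(y_0)=\mathbb R^d$. Every subspace based near $x_0$ then meets every subspace based near $y_0$.

### 3.2 Attacks of positive width

**Theorem 3 (Minimax bounds for positive width).**

*(i) For every $\kappa>\kappa_d$, $\delta>0$ and $A\in\mathcal N(r,\delta)$,*
$$
V_n(A)\gtrsim r^p\Big(\frac\delta r\Big)^{\frac{p\kappa}{\kappa+p+1}}+\psi_n .
$$
*In particular, if $d=3$, then for every $\varepsilon>0$,*
$$
r^p(\delta/r)^\varepsilon+\psi_n\lesssim V_n(A)\lesssim r^p+\psi_n. \tag{3.1}
$$

*(ii) Let $d\ge3$. For every $\eta>0$ there is $\theta>0$ such that, for every $r$, some $A\in\mathcal N(r,\theta r)$ has $V_n(A)\le\eta r^p+C\psi_n$ for all $n$. The constant $C$ does not depend on $\eta$.*

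In dimension three, therefore, attacks whose condition number is polynomial in $n$ obey (1.1) up to a factor $n^{o(1)}$, but not always up to a constant.

**Remark 2.** A recent preprint (OpenAI, 2026) asserts that Besicovitch sets in $\mathbb R^4$ have Hausdorff dimension four. Granting that result, (3.1) also holds for $d=4$. Nothing else here depends on it.

The next theorem shows that the Kakeya problem cannot be avoided. Let $\gamma_d$ be the infimum of the $\gamma\ge0$ such that
$$
V_n(A)\gtrsim\big(r^{1-\gamma}\delta^{\gamma}\big)^p\quad\text{for all }n,\ r,\ \delta>0\text{ and }A\in\mathcal N(r,\delta).
$$
The value $0$ means that the effective magnitude of an attack is its length. The value $1$ would mean that it can be as small as its width.

**Theorem 4 (Dichotomy).** *Fix $\beta$ and $q$. If the Kakeya conjecture holds in every dimension, then $\gamma_d=0$ for every $d$. If it fails in some dimension, then $\gamma_d\to1$ as $d\to\infty$.*

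The attacks constructed for Theorems 3(ii) and 4 are convex tubes centered at $x$, intersected with $\Omega$. Both results therefore remain true for balls of input-dependent norms.

### 3.3 Curved attacks

For paths, a polynomial gain occurs unconditionally.

**Theorem 5 (Smallest minimax rate for curved attacks).** *For $d\ge3$ and $\delta>0$,*
$$
\inf_{A\in\mathcal C(r,\delta)}V_n(A)\asymp r^p\Big(\frac\delta r\Big)^{\frac{p(d-1)}{p+d}}+\psi_n .
$$

For example, take $d=3$, $q=2$ and $\beta\ge1$. The smallest attack term is $r^2(\delta/r)^{4/5}$ for curved tubes and $r^2(\delta/r)^{o(1)}$ for straight ones.

## 4 Proof of main results

This section proves the lower bounds. A small risk yields a large decodable set, and we show that geometry limits the size of such sets. The term $\psi_n$ is always supplied by (2.1).

### 4.1 Reduction to decodable sets

**Lemma 1.** *For every attack there is a measurable $\rho:\Omega\to[0,\infty]$ such that $\int\rho^p\lesssim V_n(A)$ and*
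$$
\|x-y\|\le\rho(x)\vee\rho(y)\quad\text{whenever }A(x)\cap A(y)\ne\emptyset. \tag{4.1}
$$
*In particular, $\{\rho\le s\}$ is $s$-decodable.*

*Proof.* There are $c>0$ and finitely many $f_1,\dots,f_J\in\mathcal F$ such that
$$
\max_j|f_j(x)-f_j(y)|\ge c\|x-y\|^b,\qquad x,y\in\Omega.
$$
For $\beta\ge1$, take small multiples of the coordinate functions. For $\beta<1$, the theorem of Assouad (1983) gives a bi-Lipschitz embedding of $(\Omega,\|\cdot\|^\beta)$ in some $\mathbb R^J$, and we take small multiples of its coordinates.

Choose an estimator with maximal risk at most $2V_n(A)$. Apply it under uniform design, Gaussian noise and regression function $f_j$. Some realization $g_j$ of the estimator satisfies $\int e_j^q\le2V_n(A)$, where
$$
e_j(x)=\sup_{z\in A(x)}|g_j(z)-f_j(x)|.
$$
If $A(x)$ meets $A(y)$, then $|f_j(x)-f_j(y)|\le e_j(x)+e_j(y)$. Hence $\rho=(2c^{-1}\max_je_j)^{1/b}$ has both properties. ∎

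### 4.2 Planar and Lipschitz fields

**Lemma 2.** *If $d=2$ and $A\in\mathcal N(r,0)$, every measurable $s$-decodable set $E\subseteq\Omega_0$ has $\lambda(E)\le48s/r$.*

*Proof.* Split $E$ into four parts according to the signed coordinate direction nearest to $v(x)$. By symmetry and Lusin's theorem, it suffices to prove the bound $12s/r$ when $E$ is compact, $v$ is continuous on $E$, and $v_1\ge1/\sqrt2$.

Write $x=(t,y)$. Fix a strip $a-r/3\le t\le a$ and put $a'=a+r/3$. The segment issuing from a point $x$ of $E$ in this strip is the graph of an affine function $\ell_x$. Its domain contains $[a,a']$ and its values lie in $[0,1]$.

Let $E_1,\dots,E_N$ be the slices of $E$ at abscissas $t_1,\dots,t_N$ in the strip, pairwise more than $s$ apart. Segments from different slices are disjoint, so they are strictly ordered on $[a,a']$. The continuous function $\phi(x)=\ell_x(a)+\ell_x(a')$ therefore maps the slices to disjoint compact sets.

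These compact sets are a positive distance apart. Hence $\bigcup_jE_j$, listed in increasing order of $\phi$, splits into finitely many groups such that each group lies in one slice and consecutive groups lie in different slices. Both $\ell_x(a)$ and $\ell_x(a')$ increase from each group to the next. If $w_i$ and $w_i'$ are their oscillations on group $i$, then $\sum_i w_i\le1$ and $\sum_i w_i'\le1$.

On $E_j$ we have
$$
y=(1+h_j)\ell_x(a)-h_j\ell_x(a'),\qquad h_j=3(a-t_j)/r\in[0,1].
$$
Group $i$ thus lies in an interval of length at most $2w_i+w_i'$, and the lengths of the slices sum to at most $3$.

Apply this to the abscissas in $u+2s\mathbb Z$ and integrate over $u\in[0,2s)$. The part of $E$ in the strip has area at most $6s$. At most $2/r$ strips are needed to cover $\Omega_0$. ∎

*Proof of Theorem 1.* For (i), take $s=r/384$. By Lemma 2, $\{\rho\le s\}\cap\Omega_0$ has area at most $1/8$, whereas $\lambda(\Omega_0)=1/4$. Hence $V_n(A)\gtrsim\int\rho^p\ge s^p/8$. The upper bound is (2.1).

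For (ii), put $t=r\wedge(2L)^{-1}$ and $T(x)=x+tv(x)$ on $G$. Then $\|T(x)-T(y)\|\ge\|x-y\|/2$, so $\int_G\rho(T(x))^p\,dx\le2^d\int\rho^p$. Since $T(x)\in A(x)\cap A(T(x))$, (4.1) gives $t^p\le\rho(x)^p+\rho(T(x))^p$. Integrating over $G$ yields $\lambda(G)t^p\le(1+2^d)\int\rho^p$. ∎

### 4.3 Lower bounds through the Kakeya exponent

The next lemma bounds the volume occupied by the far ends of tubes issuing from a small set.

**Lemma 3.** *Let $\kappa>\kappa_d$ and $0<\delta\le s$. Let $G$ be a Borel set of diameter at most $s$, and let $v$ be a Borel unit field on $G$. Then*
$$
W=\bigcup_{x\in G}\big[x+\tfrac r4v(x),\,x+rv(x)\big]^\delta
\quad\text{satisfies}\quad
\lambda(W)\gtrsim\frac rs\Big(\frac\delta s\Big)^\kappa\lambda(G).
$$

*Proof.* Assume $\lambda(G)>0$. Passing to a constant fraction of $G$ and rotating, we may suppose that $v_1\ge1/2$. By Fubini's theorem and a translation, the slice $G_0=\{a:(0,a)\in G\}$ lies in $B(0,s)$ and has $\lambda(G_0)\gtrsim\lambda(G)/s$.

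Let $g(a)=(v_2,\dots,v_d)/v_1$, evaluated at $(0,a)$. Then $W$ contains
$$
W'=\{(t,y):r/4\le t\le r/2,\ \|y-a-tg(a)\|<\delta\text{ for some }a\in G_0\}.
$$
Put $\tau=\delta/s$ and $\Psi(t,y)=(r/t,\ ry/(st))$. The Jacobian of $\Psi$ on $W'$ is $O(r^{-1}s^{1-d})$. For each $a\in G_0$, the image $\Psi(W')$ contains the tube
$$
\{(u,y):2\le u\le4,\ \|y-rg(a)/s-ua/s\|<2\tau\}.
$$
The slopes of these tubes form the set $\Xi=G_0/s\subseteq B(0,1)$.

Take a $\tau/4$-net of $[-1,1]^{d-1}$ with $O(\tau^{1-d})$ points. For $z$ uniform on $[-2,2]^{d-1}$, each net point lies in $\Xi+z$ with probability $4^{1-d}\lambda(\Xi)$. By a union bound, some $N\lesssim\log(e/\tau)/\lambda(\Xi)$ translates $\Xi+z_l$ cover the net.

Apply the volume-preserving shears $(u,y)\mapsto(u,y+uz_l)$ to $\Psi(W')$. The union of the images contains a tube of radius $\tau$ over $[2,4]$ for every slope in $[-1,1]^{d-1}$. Taking $d$ copies with permuted coordinates, we obtain a set that contains $K^{c\tau}$ for a Besicovitch set $K$ and a constant $c>0$. For $\kappa_d<\kappa'<\kappa$, it follows that
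$$
\tau^{\kappa'}\lesssim N\lambda(\Psi(W'))\lesssim\frac{\log(e/\tau)}{\lambda(G_0)}\cdot\frac{\lambda(W)}r .
$$
The gap between $\kappa'$ and $\kappa$ absorbs the logarithm. ∎

*Proof of Theorem 3(i).* Put
$$
\gamma=\frac{\kappa}{\kappa+p+1},\qquad s=\frac r{16}\Big(\frac\delta r\Big)^\gamma,\qquad\delta'=\frac\delta{16}\le s .
$$
If $\rho>s$ on at least half of $\Omega_0$, then $V_n(A)\gtrsim s^p$, as required.

Otherwise, choose a Borel set $E\subseteq\Omega_0\cap\{\rho\le s\}$ with $\lambda(E)\gtrsim1$. Partition space into cubes $Q$ of diameter $s$. Let $W_Q\subseteq\Omega$ be the set in Lemma 3 for $G=E\cap Q$ and width $\delta'$.

Each $z\in W_Q$ lies in $A(x)$ for some $x\in E\cap Q$ with $\|z-x\|>r/8>s$. Since also $z\in A(z)$, (4.1) gives $\rho(z)>r/8$. Because $E$ is $s$-decodable, each point belongs to only $O(1)$ of the sets $W_Q$. Therefore
$$
V_n(A)\gtrsim r^p\sum_Q\lambda(W_Q)\gtrsim r^p\,\frac rs\Big(\frac\delta s\Big)^\kappa\asymp s^p,
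$$
where the last step uses $\kappa-\gamma(1+\kappa)=p\gamma$. ∎

*Proof of the lower bound in Theorem 5.* Repeat the preceding proof with $\kappa=d-1$, changing only the definition of $W_Q$. For each $Q$ that meets $E$, pick one $x\in E\cap Q$ and let $W_Q=A(x)\setminus B(x,r/8)$.

The path from $x$ crosses every sphere about $x$ with radius in $[r/4,r/2]$. So $W_Q$ contains at least a constant times $r/\delta$ disjoint open balls of radius $\delta'$. Hence
$$
\lambda(W_Q)\gtrsim r\delta^{d-1}\ge\frac rs\Big(\frac\delta s\Big)^{d-1}\lambda(E\cap Q),
$$
which replaces Lemma 3. ∎

## 5 Discussion

The common direction in SODA is a substantive assumption. It can be dropped in the plane, and it can be replaced by Lipschitz regularity in any dimension. Without regularity, the claim that the longest axis of a convex perturbation set determines the rate is, up to subpolynomial factors and across all dimensions, the Kakeya conjecture.

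The estimators in our upper bounds use exact knowledge of very irregular attacks. They show which lower bounds can be true, and we do not propose them as practical defenses. Two questions remain open. The first is the exact order of the factor lost in (3.1), which we show is unbounded and subpolynomial. The second is whether $\gamma_d=0$ implies $\kappa_d=0$ in the same dimension.

# Appendix

## A Proof of Theorem 2

### A.1 Notation

For an integer $j\ge2$ and $E\subseteq\Omega$, define the full and far parts
$$
S_U(E)=\{x+U(x)u:x\in E,\ \|u\|\le j\},
$$
$$
F_U(E)=\{x+U(x)u:x\in E,\ 1/j\le\|u\|\le j\}.
$$

By interpolation, a uniformly convergent sequence that is bounded in every $C^\alpha$, $\alpha<1$, converges in $\mathcal H_k$. Mollification then shows that Lipschitz fields are dense.

Call a field *$\eta$-stepped* if it is Lipschitz and is constant on each of finitely many disjoint closed cubes of total volume greater than $1-\eta$. These fields are dense as well. Indeed, compose a Lipschitz field, in each coordinate, with the continuous piecewise linear function that equals $i/N$ on $[i/N,(i+1-\eta/(2d))/N]$ for each integer $i$. As $N\to\infty$, the compositions converge uniformly with bounded Lipschitz constants.

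### A.2 Technical lemma

We use the following theorem of Falconer (1986); see also Chang et al. (2018). *For each $k\ge1$ there is a null set in $\mathbb R^{k+1}$ that contains, for every point $x$, a hyperplane through $x$ with $x$ removed.*

**Lemma 4.** *Given $R,\eta>0$ and $j$, there are a compact set $G\subseteq[-R,R]^k\times(0,1)$ and a bounded Lipschitz map $\zeta:\mathbb R^{k+1}\to\mathbb R^k$, of period one in its last variable, with the following properties. The complement of $G$ in the box has measure less than $\eta$, and so does*
$$
Z=\{(t+u,\ y+\zeta(t,y)^\top u):(t,y)\in G,\ 1/j\le\|u\|\le j\}.
$$

*Proof.* Enclose Falconer's set in an open set $O$ of measure less than $\eta$. By Fubini's theorem, for almost every $(t,y)$ the associated hyperplane does not contain the vertical line through $(t,y)$. It is then a graph with some slope $w\in\mathbb R^k$.

The compact set $\{(t+u,y+w^\top u):1/j\le\|u\|\le j\}$ lies in $O$. So the same slope works on a neighborhood of $(t,y)$. Vitali's covering theorem gives finitely many disjoint closed cubes in the open box, covering all but less than $\eta$ of its measure, with a valid constant slope on each. Let $G$ be their union, and extend the slopes by Lipschitz cutoffs and periodicity. Then $Z\subseteq O$. ∎

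### A.3 Completing the proof

**Step 1: the far parts have a small projection.** Fix a $k$-dimensional subspace $W$, and let $\pi$ be the orthogonal projection onto $W^\perp$. Let $\mathcal U(W,j,\eta)$ consist of the fields $U$ for which some compact $E\subseteq\Omega$ satisfies
$$
\lambda(\Omega\setminus E)<\eta,\qquad\lambda(\pi F_U(E))<\eta .
$$
This set is open, by compactness and outer regularity. We show that it is dense.

Take an $\eta/2$-stepped field $U$ with values $U_i$ on cubes $P_i$. Choose Lipschitz cutoffs $\chi_i$ equal to one on $P_i$ and to zero on the other cubes. After a small perturbation of the values, each $\pi U_i$ has rank $k$.

Since $d-k>k$, there is a unit vector $e_i\in W^\perp$ orthogonal to $\operatorname{Im}\pi U_i$. Write
$$
\pi x=\pi U_i\,t_i(x)+y_i(x)e_i+z_i(x),
$$
with $z_i(x)$ orthogonal to $\operatorname{Im}\pi U_i$ and to $e_i$. These linear coordinates are bounded on $\Omega$ by some $R\ge1$.

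Apply Lemma 4 with a tolerance $\eta'$ to be chosen, and set
$$
U^{(N)}(x)=U(x)+\frac1N\sum_i\chi_i(x)\,e_i\,\zeta\big(t_i(x),Ny_i(x)\big)^\top .
$$
The Lipschitz constants are bounded in $N$, so $U^{(N)}\to U$ in $\mathcal H_k$. Define the compact set
$$
E=\bigcup_i\{x\in P_i:(t_i(x),Ny_i(x))\in G+(\{0\}\times\mathbb Z)\}.
$$
Then $\lambda(\Omega\setminus E)\le\eta/2+C\eta'$, with $C$ independent of $N$ and $\eta'$.

For $x\in E\cap P_i$, the point $\pi(x+U^{(N)}(x)u)$ has coordinates
$$
\big(t_i+u,\ \ y_i+N^{-1}\zeta(t_i,Ny_i)^\top u,\ \ z_i\big).
$$
When $1/j\le\|u\|\le j$, the first two entries lie in one of $O(RN)$ translates of the set $Z$ compressed vertically by the factor $N$. The last entry is bounded. Thus $\lambda(\pi F_{U^{(N)}}(E))\le C\eta'$. Choosing $\eta'$ small and then $N$ large proves density.

**Step 2: separating two cubes.** Let $Q,Q'\subseteq\Omega$ be disjoint closed cubes. Let $\mathcal U(Q,Q',j,\eta)$ consist of the fields for which some compact $E\subseteq\Omega$ satisfies
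$$
\lambda(\Omega\setminus E)<\eta,\qquad F_U(E\cap Q)\cap S_U(E\cap Q')=\emptyset. \tag{A.1}
$$
This set is open by compactness.

For density, take an $\eta/2$-stepped $U$ with cubes $P_1,\dots,P_I$. Choose $k$-dimensional subspaces $W_i\supseteq\operatorname{Im}U_i$, with associated projections $\pi_i$. By Step 1, there is $U'\in\bigcap_i\mathcal U(W_i,j,\eta')$ arbitrarily close to $U$. Let $E_i$ be the corresponding compact sets, and enclose $\pi_iF_{U'}(E_i)$ in an open set $O_i\subseteq W_i^\perp$ of measure less than $\eta'$.

Fix a Lipschitz cutoff $\chi$ equal to one on $Q$ and to zero on $Q'$. The field $U''=U+\chi(U'-U)$ is then arbitrarily close to $U$. Put
$$
E=\Big(\bigcap_iE_i\Big)\cap\bigcup_i\big(P_i\setminus\pi_i^{-1}O_i\big).
$$
Its complement has measure at most $\eta/2+O(I\eta')$.

For $x'\in E\cap Q'\cap P_i$, the whole subspace $x'+\operatorname{Im}U''(x')$ projects to the single point $\pi_ix'\notin O_i$. In contrast, $F_{U''}(E\cap Q)$ projects into $O_i$. So $U''$ satisfies (A.1) when $\eta'$ is small.

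**Step 3: disjointness and estimation.** Intersect the sets of Step 2 over all disjoint rational cubes, all $j$, and $\eta=2^{-l}$ with $l\ge1$. By Baire's theorem, the result is a dense $G_\delta$ set. Fix $U$ in it.

For each $(Q,Q',j)$, the Borel–Cantelli lemma shows that almost every point belongs to the set $E$ of (A.1) for all large $l$. Let $M$ be a $\sigma$-compact set of full measure on which this holds for every triple.

Suppose $x+U(x)u=x'+U(x')u'$ for distinct $x,x'\in M$. By symmetry we may assume $u\ne0$. Choose disjoint rational cubes $Q\ni x$ and $Q'\ni x'$, and $j$ with $1/j\le\|u\|\le j$ and $\|u'\|\le j$. This contradicts (A.1) for large $l$. The subspaces are therefore disjoint.

Define $D(z)=x$ if $z\in x+\operatorname{Im}U(x)$ with $x\in M$, and $D(z)=z$ otherwise. The first part of this map has a $\sigma$-compact graph, so $D$ is Borel. Almost surely, $D$ equals $X$ on all of $A(X)$. For every estimator $\hat f$, the adversarial risk of $\hat f\circ D$ thus equals the ordinary risk of $\hat f$. Hence $V_n(A)=V_n^0$. ∎

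## B Proof of the upper bounds in Theorems 3 and 5

### B.1 Technical lemma

**Lemma 5.** *Suppose every $A(x)$ is open in $\Omega$ and is contained in $B(x,2r)$. If $E$ is measurable and $s$-decodable, with $s>0$, then*
$$
V_n(A)\lesssim s^p+r^p\lambda(\Omega\setminus E)+\psi_n .
$$

*Proof.* Take a rate-optimal estimator for the problem without attack, and replace it by an $L_q$-nearest element of a finite $\psi_n^{1/q}$-net of $\mathcal F$. This gives $\hat f\in\mathcal F$ with $\mathbb E\|\hat f-f\|_q^q\lesssim\psi_n$.

Split $E$ into finitely many nonempty sets $E_i$ of diameter at most $s$, and pick $x_i\in E_i$. Let $D(z)=x_i$ for the first $i$ such that $z$ lies in the open set $\bigcup_{x\in E_i}A(x)$. If there is no such $i$, let $D(z)=z$.

For $z\in A(x)$, we have $\|D(z)-x\|\le2s$ if $x\in E$, and $\|D(z)-x\|\le4r+s$ in any case. The claim follows from
$$
|\hat f(D(z))-f(x)|\lesssim\|D(z)-x\|^b+|\hat f(x)-f(x)|. \qquad\blacksquare
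$$

### B.2 Proof of Theorem 3(ii)

Apply Theorem 2 with $k=1$ to obtain a nowhere vanishing field, and normalize it to a continuous unit field $v$. For $\eta'>0$, choose a compact $E\subseteq M$ in the interior of $\Omega$ with $\lambda(\Omega\setminus E)<\eta'$. Let $2r_1$ be its distance from the boundary.

By compactness, there is $\theta\in(0,r_1]$ such that the segments $[x-v(x),x+v(x)]$ and $[y-v(y),y+v(y)]$ are at least $2\theta$ apart whenever $x,y\in E$ and $\|x-y\|\ge\eta'r_1$.

Given $r$, let $N$ be the larger of $1$ and the integer part of $r_1/r$. Tile $\Omega$ with $N^d$ copies of $(\Omega,E,v)$, scaled by $1/N$. With $\tilde v$ the resulting unit field, put
$$
A(x)=\Omega\cap[x-r\tilde v(x),\,x+r\tilde v(x)]^{\theta r}.
$$
If $N>1$, then $Nr\le r_1$, so tubes based in a copy of $E$ stay inside their own tile. In all cases $Nr\le1$ and $r_1/N\le2r$. The union of the copies of $E$ is therefore $2\eta'r$-decodable.

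Lemma 5 gives $V_n(A)\lesssim((\eta')^p+\eta')r^p+\psi_n$. Taking $\eta'$ small proves the claim. ∎

### B.3 Proof of the upper bound in Theorem 5

Put $s=r(\delta/r)^{(d-1)/(p+d)}$ and $N=\lceil3r/s\rceil$. By (2.1), we may assume that $\delta/r$ is below a small constant. Then $\delta/s$ and $s/r$ are small, and
$$
N(\delta/s)^{d-1}\asymp(s/r)^p. \tag{B.1}
$$
We can therefore choose $a_0,\dots,a_{N-1}\in[s/4,3s/4]^{d-1}$ at mutual distances at least $5\delta$.

Call the lines $\mathbb R\times\{z+a_l\}$, with $z\in s\mathbb Z^{d-1}$, *channels*. Let $E$ be the set of points of $\Omega$ at distance at least $2\delta$ from all channels. By (B.1), $\lambda(\Omega\setminus E)\lesssim(s/r)^p$.

Suppose $x=(t,y)\in E$ lies in the cube $[is,(i+1)s)\times(z+[0,s)^{d-1})$. Assign to it the channel through $z+a_l$, where $l=i\bmod N$. Let $\Sigma$ be the cross-section $z+[0,s)^{d-1}$ with the open $2\delta$-balls about the other channels removed. It is path connected, because $d-1\ge2$ and the removed balls have disjoint closures in its interior. Put
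$$
\Gamma(x)=(\{t\}\times\Sigma)\cup([t,t+r]\times\{z+a_l\}),\qquad A(x)=\Omega\cap\Gamma(x)^\delta .
$$
For $x\notin E$, put $A(x)=\Omega\cap\{x\}^{2r}$. Then $A\in\mathcal C(r,\delta)$.

The set $\Gamma(x)$ stays at least $2\delta$ away from every channel but its own. So if $A(x)$ meets $A(x')$ with $x,x'\in E$, there are two possibilities. Either their cross-sections are within $2\delta$ of each other, or they use the same channel and $|t-t'|\le r+2\delta$. In the second case $x$ and $x'$ lie in the same cube, since $(N-1)s>r+2\delta$.

Hence $E$ is $O(s)$-decodable, and Lemma 5 gives $V_n(A)\lesssim s^p+\psi_n$. ∎

## C Proof of Theorem 4

### C.1 Technical lemma

The following facts are standard. We prove them to connect Definition 3 with the usual formulation.

**Lemma 6.** *(i) If $0<\kappa<\kappa_m$, then for arbitrarily small $\tau$ there is a Besicovitch set in $[-1,2]^m$ covered by at most $\tau^{\kappa-m}$ balls of radius $\tau$.*

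*(ii) The least lower Minkowski dimension of a compact Besicovitch set in $\mathbb R^m$ is $m-\kappa_m$.*

*Proof.* (i) For every $c>0$ there are $K$ and $\tau$ with $\lambda(K^\tau)<c\tau^\kappa$. Since $\lambda(K^\tau)\gtrsim\tau^{m-1}$, we have $\tau\to0$ as $c\to0$. The set $K$ is covered by $O(c\tau^{\kappa-m})$ balls of radius $\tau$. Move each unit segment by an integer vector so that its midpoint lies in $[0,1]^m$. Each ball is then needed in only $O(1)$ translated copies. Take $c$ small.

(ii) The lower bound follows from Definition 3. For the converse, assume $\kappa_m>0$. Call a bounded family of affine maps $[0,1]\to\mathbb R^{m-1}$ *full* if every slope in $[-1,1]^{m-1}$ occurs. Dilating the sets in (i) by $2\sqrt m$ and using $O(1)$ integer translations gives uniformly bounded full families $\mathcal L$ whose graphs are covered by $O(\tau^{\kappa-m})$ balls of radius $\tau$.

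Given any full family, choose finitely many members $\ell_i$ whose slopes form an $\eta$-net of $[-1,1]^{m-1}$. The family $\{\ell_i+\eta\ell:\ell\in\mathcal L\}$ is full and lies within $O(\eta)$ of the given one. Its graphs are covered by $C\tau^{\kappa-m}$ balls of radius $\tau$, with $C$ independent of $\tau$.

Let $\kappa^{(j)}\uparrow\kappa_m$ and iterate this step, each time taking $\kappa>\kappa^{(j)}$, then $\eta$ small, and then $\tau$ small. We obtain unions of graphs $K_j$ and scales $\tau_{j+1}\le\tau_j/2$ such that $K_{j+1}\subseteq K_j^{\tau_j/2}$ and $K_j$ is covered by $\tau_j^{\kappa^{(j)}-m}$ balls of radius $\tau_j$.

The closures of the sets $K_j^{\tau_j}$ are nested. Their intersection has lower Minkowski dimension at most $m-\kappa_m$, and by compactness it contains a graph of every slope in $[-1,1]^{m-1}$. The union of $m$ copies with permuted coordinates is the required set. ∎

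### C.2 Completing the proof

The first assertion of Theorem 4 follows from Theorem 3(i), which also gives $\gamma_d\le1$.

For the second, suppose $0<\kappa<\kappa_m$, and fix $\varepsilon\in(0,1)$. Choose integers
$$
J\ge\frac{2m}{\kappa\varepsilon},\qquad H\ge(6+p)J,\qquad d>mJH .
$$
We show that $\gamma_d\ge1-\varepsilon$. Take $K$ and $\tau$ from Lemma 6(i), and put
$$
\Lambda=\tau^{-\kappa/(2m)},\qquad\omega=\Lambda\tau,\qquad s=\Lambda^{-J},\qquad\theta=\omega s .
$$
Then $K$ is covered by $(\omega\Lambda)^{-m}$ balls of radius $\tau$. Also $s^\varepsilon\le\omega\le1$, so
$$
s^2\le\theta\le s\le\theta^{1-\varepsilon}.
$$
We first build tubes of length of order one and width $\theta$ throughout $\mathbb R^d$. All constants below are independent of $\tau$.

**Step 1: compressing the tubes from one cube.** For $w\in\mathbb R^m$, let $c(w)$ be the midpoint of a unit segment of $K$ parallel to $w$, using any segment if $w=0$. Then
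$$
w+hc(w)=h\big(c(w)+w/h\big)\in hK\quad\text{whenever }h\neq0\text{ and }|h|\ge2\|w\|. \tag{C.1}
$$

Divide the first $mJH$ coordinates of $\mathbb R^{d-1}$ into blocks of size $m$, with $H$ blocks of each type $j=0,\dots,J-1$. For $a\in[0,s)^{d-1}$, round down to $\bar a\in\theta\mathbb Z^{d-1}$, and define a slope $g(a)\in\mathbb R^{d-1}$ as follows. On a block of type $j$ where $\bar a$ has component $w$, let $g(a)$ equal $2\sqrt m\,\Lambda^{-j}c(w)$. On the remaining coordinates let it be zero. The map $g$ is bounded and Borel.

Let $s\le|u|\le1$, and choose $j$ with $s\Lambda^j\le|u|\le s\Lambda^{j+1}$. Then $h=2\sqrt m\,\Lambda^{-j}u$ satisfies $2\sqrt m\,s\le|h|\le2\sqrt m\,s\Lambda$.

By (C.1), on each block of type $j$ the vector $\bar a+ug(a)$ lies in $hK$. This set is covered by $(\omega\Lambda)^{-m}$ balls of radius $2\sqrt m\,\theta$. On every other block the vector takes $O(\omega^{-m})$ values, and on each remaining coordinate it takes $O(\omega^{-1})$ values. Consequently,
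$$
Z_u=\{a+ug(a):a\in[0,s)^{d-1}\}
$$
is covered by $O(\omega^{1-d}\Lambda^{-mH})$ balls of radius $O(\theta)$.

**Step 2: separating different cubes.** Partition $\mathbb R^d$ into lattice cubes $Q=(t_Q,y_Q)+[0,s)^d$. Let the $z_Q$ be independent and uniform on $[0,1]^{d-1}$. For $x=(t_Q+t,\,y_Q+a)\in Q$, put
$$
\nu(x)=(1,\ z_Q+g(a)),\qquad F_Q=\{x+u\nu(x):x\in Q,\ s\le|u|\le1\}.
$$
We claim that every fixed point $P=(t_P,y_P)$ satisfies
$$
\sum_Q\mathbb P\big(\operatorname{dist}(P,F_Q)\le3\theta\big)\lesssim\theta^{-2}\Lambda^{-mH}. \tag{C.2}
$$

To see this, discretize $t\in[0,s)$ and $s\le|u|\le1$ at spacing $\theta$. This gives $O(\theta^{-2})$ pairs $(t,u)$. For each pair, the condition $|t_Q+t+u-t_P|=O(\theta)$ leaves $O(1)$ values of $t_Q$.

For each center $y_0$ in the cover of $Z_u$, the event
$$
\|y_Q+y_0+uz_Q-y_P\|=O(\theta)
$$
has probability $O((\theta/|u|)^{d-1})$. It is possible for only $O((|u|/s)^{d-1})$ values of $y_Q$. The sum over $y_Q$ is therefore $O(\omega^{d-1})$. Multiplying by the number of centers and the number of pairs proves (C.2).

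Call $x\in Q$ *bad* if the segment $[x-\nu(x),x+\nu(x)]$ comes within $2\theta$ of $F_{Q'}$ for some $Q'\ne Q$. Condition on $z_Q$, which leaves the laws of the other sets $F_{Q'}$ unchanged. Cover the segment by $O(1/\theta)$ balls of radius $\theta$, and apply (C.2) at their centers. This gives
$$
\mathbb P(x\text{ is bad})\lesssim\theta^{-3}\Lambda^{-mH}\le s^{-6}s^{6+p}=s^p .
$$

Suppose neither $x$ nor $x'$ is bad and their $\theta$-tubes meet. Either they lie in the same cube, or the segments come within $2\theta$ of each other at parameters $|u|,|u'|<s$. In both cases $\|x-x'\|\lesssim s$.

**Step 3: rescaling.** Given $r$, Fubini's theorem lets us fix the $z_Q$ so that the bad points occupy a fraction $O(s^p)$ of $r^{-1}\Omega$. Put
$$
v(x)=\frac{\nu(x/r)}{\|\nu(x/r)\|},\qquad A(x)=\Omega\cap[x-rv(x),\,x+rv(x)]^{\theta r}.
$$
Then $A\in\mathcal N(r,\theta r)$. Since $\|\nu\|\ge1$, these tubes lie inside the rescaled tubes of Step 2. The points $x$ for which $x/r$ is not bad therefore form an $O(rs)$-decodable set, whose complement has measure $O(s^p)$. By Lemma 5,
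$$
V_n(A)\lesssim(rs)^p+\psi_n\le\big(r\theta^{1-\varepsilon}\big)^p+\psi_n .
$$
Letting $n\to\infty$ and then $\tau\to0$, so that $\theta\to0$, gives $\gamma_d\ge1-\varepsilon$. This holds for every $d>mJH$, and hence $\gamma_d\to1$. ∎
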